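\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Optimal stopping of profit and cost yields with continuous costs:\\ extremal solutions and an exact criterion for uniqueness}
\author{Claude}
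\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of reflected backward SDEs, with a Brownian filtration and square integrable data, in which finitely many expected profit and cost yields are barriers for one another. Each generator is Lipschitz, involves only its own martingale integrand, and is nondecreasing in the other yields and in the means of all yields. The switching costs are nonnegative and have no free loop. We prove that continuous minimal and maximal solutions exist when the costs are merely continuous, which removes the It\^o-type hypothesis of earlier work. We characterize each of these two solutions by an additional condition of Skorokhod type, and deduce a necessary and sufficient condition for uniqueness. For one profit yield and one cost yield we describe all the solutions, for arbitrary fully coupled Lipschitz generators.
\end{abstract}
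\textbf{AMS Classification subjects}: 60G40; 60H10; 93E20.

\section{Introduction}

When a firm considers leaving a project, the value of leaving depends on both sides of its balance sheet. The profit it can secure depends on the costs still to come, and conversely. Djehiche, Hamad\`ene and Morlais \cite{DHM} model this by two linked stopping problems. The expected profit yield $Y^1$ is the value of a maximization problem with exit reward $Y^2-a$, and the expected cost yield $Y^2$ is the value of a minimization problem with exit charge $Y^1+b$. In terms of reflected backward SDEs (RBSDEs), the model reads
\[
(\cS)\quad\left\{
\begin{array}{l}
Y^1_t=\xi^1+\int_t^T\psi_1(s,Y^1_s,Z^1_s)ds+(K^1_T-K^1_t)-\int_t^TZ^1_sdB_s,\\[3pt]
Y^2_t=\xi^2+\int_t^T\psi_2(s,Y^2_s,Z^2_s)ds-(K^2_T-K^2_t)-\int_t^TZ^2_sdB_s,\\[3pt]
Y^1_t\ge Y^2_t-a(t),\qquad Y^2_t\le Y^1_t+b(t),\\[3pt]
\int_0^T(Y^1_s-Y^2_s+a(s))dK^1_s=\int_0^T(Y^1_s-Y^2_s+b(s))dK^2_s=0.
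\end{array}\right.
\]
Their main results are that $(\cS)$ has a minimal solution if $b$ is an It\^o process, and a maximal solution if $a$ is one. They also show that uniqueness can fail. They prove it when $[a=b]$ is Lebesgue negligible and the generators are independent of $(y,z)$, or are affine with the same linear part.

Djehiche and Hamdi extended the model to two production modes \cite{DH1} and to mean-field generators \cite{DH2}. Eddahbi, Fakhouri and Ouknine \cite{EFO} considered several modes. In \cite{DH1} the exit benefits and the switching costs are It\^o processes. It is stated there that without this restriction one can still obtain a c\`adl\`ag solution, but that continuity matters for the optimality of the exit times. As far as we know, all the constructions of continuous solutions for these models use an It\^o-type hypothesis. We also know of no criterion that identifies the extremal solutions or decides uniqueness.

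We address these questions for a system which contains the models above. Let $I$ be a finite set, split into a set $I^+$ of profit yields and a set $I^-$ of cost yields, and put $\eps_i=\pm1$ for $i\in I^\pm$. From $i$ one may move to any $j$ in a nonempty set $N_i\subset I\setminus\{i\}$ at the cost $c_{ij}$. We call $c_{ij}$ a \emph{switching cost} if $\eps_i=\eps_j$, and an \emph{exit cost} otherwise. For an $\R^I$-valued process $Y$, define the gaps
\[
G^{ij}_t(Y)=\eps_i(Y^i_t-Y^j_t)+c_{ij}(t),\qquad G^i_t(Y)=\min_{j\in N_i}G^{ij}_t(Y).
\]
The system is: for $i\in I$ and $t\le T$,
\[
(\Sigma)\quad\left\{
\begin{array}{l}
Y^i_t=\xi^i+\int_t^T\psi_i(s,Y_s,\E[Y_s],Z^i_s)ds+\eps_i(K^i_T-K^i_t)-\int_t^TZ^i_sdB_s,\\[3pt]
G^i_t(Y)\ge0,\qquad\int_0^TG^i_s(Y)dK^i_s=0.
\end{array}\right.
\]
One recovers $(\cS)$ with $I^+=\{1\}$, $I^-=\{2\}$, $c_{12}=a$ and $c_{21}=b$.

We assume square integrable data, continuous costs, and nonnegative switching costs with no free loop. The generators are Lipschitz, and nondecreasing in the other yields and in the means. The exit costs may have any sign, and no cost needs to be a semimartingale. Our results are as follows.
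\begin{enumerate}
\item $(\Sigma)$ has a continuous minimal solution and a continuous maximal solution (Theorem \ref{exist}). In particular, both main theorems of \cite{DHM} hold without their It\^o-type hypotheses.
\item A solution is the minimal one if and only if its processes $K^i$, $i\in I^+$, satisfy an explicit condition of Skorokhod type. There is a symmetric condition for the maximal one. Uniqueness can therefore be decided from any single solution, and when it fails there is a continuum of solutions (Theorem \ref{char}).
\item Each rule for sharing the reflection between $K^1$ and $K^2$ on $[a=b]$ determines exactly one solution of $(\cS)$, and all solutions arise in this way (Theorem \ref{two}). Here the generators may be arbitrary Lipschitz functions of $(Y^1,Y^2,Z^1,Z^2)$.
\end{enumerate}

We use a monotone Picard scheme, as in \cite{DHP,HZ,DHM}. Instead of estimating the densities of the reflecting processes, which may not exist, we bound the iterates on short intervals by non-reflected BSDEs. The characterization of the extremal solutions has finite-dimensional precedents: the least fixed point of a monotone nonexpansive map can be recognized by the absence of a direction of descent, see Adj\'e, Gaubert and Goubault \cite{AGG} and Baldan et al.\ \cite{BEKP}. In our setting the descent must be adapted, and the times at which it is available may form a random Cantor set. We construct it by an auxiliary RBSDE. The use of loops in comparison arguments is classical in switching problems, see e.g.\ \cite{DHM2}.

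Section 2 contains the preliminaries and the statements. In Section 3 we construct the extremal solutions of $(\Sigma)$, characterize them and discuss uniqueness. Section 4 deals with $(\cS)$ and ends with two counter-examples.

\section{Preliminaries and the main results}

Fix $T>0$ and a $d$-dimensional Brownian motion $B$ with completed natural filtration $(\F_t)_{t\le T}$. We write $\E_t=\E[\,\cdot\,|\F_t]$, and $\|\cdot\|$ for the maximum norm on $\R^I$. We use the following spaces:
\begin{itemize}
\item $\cS^2$: continuous adapted real processes $X$ with $\E[\sup_t|X_t|^2]<\infty$;
\item $\A^2$: nondecreasing elements of $\cS^2$ which start from $0$;
\item $\M^{d,2}$: progressively measurable $\R^d$-valued $Z$ with $\E\int_0^T|Z_s|^2ds<\infty$;
\item $\cH^2$: elements of $\cS^2$ of the form $dX=dV+\zeta dB$, with $V\in\A^2-\A^2$ and $\zeta\in\M^{d,2}$.
\end{itemize}
The same notation is used on subintervals. Inequalities between differentials are inequalities between random measures, valid a.s. For finitely many $K^i\in\A^2$, we denote by $\bigwedge_idK^i$ the largest measure below all the $dK^i$. Its density with respect to $\sum_idK^i$ is the minimum of the predictable densities of the $dK^i$, so it is the differential of an element of $\A^2$.

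Let $f(t,\omega,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)\in\M^{1,2}$. We call such an $f$ standard. Let $\xi\in L^2(\F_T)$ and $S\in\cS^2$ with $S_T\le\xi$. A solution of RBSDE$(f,\xi,S)$ is a triple $(Y,Z,K)\in\cS^2\times\M^{d,2}\times\A^2$ such that
\[
dY=-f(t,Y,Z)dt-dK+ZdB,\quad Y_T=\xi,\quad Y\ge S,\quad\int_0^T(Y-S)dK=0.
\]
Upper barriers are treated by a change of sign.

\begin{thm}[El Karoui et al.\ \cite{EK}]\label{EK}
RBSDE$(f,\xi,S)$ has a unique solution. The process $Y$ is nondecreasing with respect to $(f,\xi,S)$, and
\begin{equation}\label{snell}
Y_t=\esssup_{t\le\tau\le T}\E_t\Big[\int_t^\tau f(s,Y_s,Z_s)ds+S_\tau\ind_{[\tau<T]}+\xi\ind_{[\tau=T]}\Big].
\end{equation}
Let $(f^n,\xi^n,S^n)$ be data with a common Lipschitz constant. If $\xi^n\to\xi$ in $L^2$, $S^n\to S$ in $\cS^2$ and $f^n(\cdot,Y,Z)\to f(\cdot,Y,Z)$ in $\M^{1,2}$, then $Y^n\to Y$ in $\cS^2$.
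\end{thm}

The next fact is well known; it underlies \cite[Proposition 4.2]{EK}.

\begin{lemma}\label{tanaka}
Let $X\ge0$ be a continuous semimartingale, $dX=dV+\zeta dB$. Then $\zeta=0$ $dt\otimes d\PP$-a.e.\ on $[X=0]$, and $\ind_{[X=0]}dV\ge0$.
\end{lemma}
\begin{proof}
Since $X=X^+$, Tanaka's formula shows that $\int_0^\cdot\ind_{[X=0]}dX$ is half the local time of $X$ at $0$. It is thus nondecreasing and its martingale part vanishes.
\end{proof}

\begin{lemma}[Maximum principle]\label{maxp}
Let $\Delta^i\in\cH^2$, $i\in I$, with $d\Delta^i=dV^i+\zeta^idB$ on $[r,v]$ and $\Delta^i_v\le0$. Put $M=\max_i(\Delta^i)^+$. For nonempty $U\subset I$, let $\Gamma_U$ be the set where $M>0$ and $\{i:\Delta^i=M\}=U$. Suppose that there are $C\ge0$ and $\kappa^i\in\A^2$ such that, for all $i$ and $U$,
\begin{gather}
-dV^i\le C(M+\E[M]+|\zeta^i|)dt+d\kappa^i\quad\text{on }[\Delta^i=M>0],\label{mp1}\\
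\ind_{\Gamma_U}\bigwedge_{i\in U}d\kappa^i=0.\label{mp2}
\end{gather}
Then $M=0$ on $[r,v]$.
\end{lemma}
\begin{proof}
By Tanaka's formula $M$ is a continuous semimartingale, say $dM=dV+\zeta dB$. Apply Lemma \ref{tanaka} to $M$ and to $M-\Delta^i$. We get $\zeta=0$ on $[M=0]$, while $\zeta=\zeta^i$ and $dV\ge dV^i$ on $[M=\Delta^i]$. In particular $\zeta\in\M^{d,2}$.

On $\Gamma_U$ the signed measure $-dV-C(M+\E[M]+|\zeta|)dt$ lies below $d\kappa^i$ for every $i\in U$, so it is nonpositive by \eqref{mp2}. The sets $\Gamma_U$ partition $[M>0]$. It\^o's formula therefore gives
\[
\E[M_t^2]+\E\int_t^v|\zeta|^2ds\le2C\,\E\int_t^vM(M+\E[M]+|\zeta|)ds\le(4C+C^2)\int_t^v\E[M_s^2]ds+\E\int_t^v|\zeta|^2ds,
\]
and Gronwall's lemma concludes.
\end{proof}

With a single index and $\kappa=0$ we obtain the usual scalar comparison, in the following form.

\begin{lemma}\label{comp}
Let $f$ be standard and let $X,X'\in\cH^2$ satisfy, on $[r,v]$,
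\[
dX=-f(t,X,Z)dt-dA+ZdB,\qquad dX'=-f(t,X',Z')dt-dA'+Z'dB,
\]
with $A,A'$ of finite variation. If $X_v\le X'_v$ and $dA\le dA'$ on $[X>X']$, then $X\le X'$ on $[r,v]$.
\end{lemma}

We now turn to $(\Sigma)$. A \emph{loop} is a sequence $\ell=(i_0,\dots,i_k)$ with $i_k=i_0$, with $i_0,\dots,i_{k-1}$ distinct, and with $i_l\in N_{i_{l-1}}$ for $1\le l\le k$. It is \emph{mixed} if it meets both $I^+$ and $I^-$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{(H1)}] Each $\psi_i(t,\omega,y,\bar y,z)$, with $(y,\bar y,z)\in\R^I\times\R^I\times\R^d$, is progressively measurable, $\psi_i(\cdot,0,0,0)\in\M^{1,2}$, and
\[
|\psi_i(t,y,\bar y,z)-\psi_i(t,y',\bar y',z')|\le C(\|y-y'\|+\|\bar y-\bar y'\|+|z-z'|).
\]
\item[\textbf{(H2)}] All the $c_{ij}$ belong to $\cS^2$. Almost surely, for all $t$, the switching costs are nonnegative and their sum along every non-mixed loop is positive.
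\item[\textbf{(H3)}] $\xi^i\in L^2(\F_T)$ and $\eps_i(\xi^i-\xi^j)+c_{ij}(T)\ge0$ for $i\in I$, $j\in N_i$.
\item[\textbf{(H4)}] Each $\psi_i$ is nondecreasing in $y^j$ for $j\ne i$, and in $\bar y^j$ for all $j$.
\end{itemize}
For $(\cS)$ there is no switching cost and (H4) is void, so these are exactly the assumptions (B1)--(B3) of \cite{DHM}. As in that paper, a process $c$ is \emph{of It\^o type} if $dc=\alpha\,dt+\vartheta\,dB$ with $\alpha$ progressively measurable, $\E\int_0^T|\alpha|dt<\infty$ and $\vartheta\in\M^{d,2}$.

\begin{remark}\label{loop}
The \emph{balance} of a loop is $\beta_\ell(t)=\sum_l\eps_{i_{l-1}}c_{i_{l-1}i_l}(t)$. For every $Y$ it equals $\sum_l\eps_{i_{l-1}}G_t^{i_{l-1}i_l}(Y)$. Suppose that, at some $(t,\omega)$, every $i$ in a nonempty set $U$ has some $j\in N_i\cap U$ with $G^{ij}_t(Y)=0$. Then $U$ contains a loop along which all gaps vanish. This loop has zero balance, so it is mixed by (H2).
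\end{remark}

\begin{definition}
A \emph{solution} of $(\Sigma)$ is a family $(Y^i,Z^i,K^i)_{i\in I}$ in $\cS^2\times\M^{d,2}\times\A^2$ which satisfies $(\Sigma)$. It is determined by $Y$. It is \emph{minimal} (resp.\ \emph{maximal}) if $Y\le Y'$ (resp.\ $Y\ge Y'$) componentwise for every solution $Y'$.

For $Y\in(\cH^2)^I$, define finite variation processes $A^i(Y)$ by
\[
dY^i=-\psi_i(t,Y,\E[Y],Z^i)dt-dA^i(Y)+Z^idB.
\]
We call $Y$ a \emph{supersolution on $[r,T]$} if $Y_T\ge\xi$ and, on $[r,T]$,
\[
G^i(Y)\ge0\ \text{ and }\ dA^i(Y)\ge0\quad(i\in I^+),\qquad\ind_{[G^i(Y)>0]}dA^i(Y)\ge0\quad(i\in I^-).
\]
\end{definition}

Every solution is a supersolution, since $A^i(Y)=\eps_iK^i$.

\begin{thm}\label{exist}
Under (H1)--(H4), the system $(\Sigma)$ has a minimal solution $\underline Y$ and a maximal solution $\overline Y$. Moreover, for every $r<T$ and every supersolution $Y'$ on $[r,T]$, we have $\underline Y\le Y'$ on $[r,T]$.
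\end{thm}

Solutions are continuous by definition. Hence $K^i$ is constant from $t$ until the first subsequent zero of $G^i(Y)$, and that time, capped at $T$, is optimal in the stopping problem \eqref{snell} for $\eps_iY^i$.

To characterize $\underline Y$ and $\overline Y$, put $U^\pm=U\cap I^\pm$ for $U\subset I$, and define the predictable sets
\[
D^\pm_U(Y)=\bigcap_{i\in U^\pm}\ \bigcap_{j\in N_i\setminus U}[G^{ij}(Y)>0]\ \ \cap\ \bigcap_{i\in U^\mp}\ \bigcup_{j\in N_i\cap U}[G^{ij}(Y)=0].
\]
On $D^+_U(Y)$, no profit yield of $U$ is held up from outside $U$, and every cost yield of $U$ is held down from inside $U$. The first of the following two conditions forbids pushing up all the profit yields of $U$ together at such times:
\[
(\mathrm M^\pm)\qquad\ind_{D^\pm_U(Y)}\bigwedge_{i\in U^\pm}dK^i=0\quad\text{for every }U\subset I\text{ with }U^\pm\neq\emptyset.
\]

\begin{thm}\label{char}
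Assume (H1)--(H4) and let $(Y,Z,K)$ be any solution of $(\Sigma)$.
\begin{itemize}
\item[(i)] $Y=\underline Y$ if and only if $(\mathrm M^+)$ holds, and $Y=\overline Y$ if and only if $(\mathrm M^-)$ holds.
\item[(ii)] It is the only solution if and only if it satisfies both $(\mathrm M^+)$ and $(\mathrm M^-)$. Otherwise $(\Sigma)$ has a continuum of solutions.
\end{itemize}
\end{thm}

This gives a condition on the data alone. It is weaker than the requirement that no balance ever vanishes, which is the usual one for switching games \cite{DHM2}.

\begin{cor}\label{data}
Assume (H1)--(H4). Suppose that each mixed loop $\ell$ has one of the following properties:
\begin{itemize}
\item[(a)] $\{t:\beta_\ell(t)=0\}$ is a.s.\ at most countable;
\item[(b)] this set is a.s.\ Lebesgue negligible, and one of the exit costs along $\ell$ is of It\^o type.
\end{itemize}
Then $(\Sigma)$ has exactly one solution.
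\end{cor}

For $(\cS)$ we can say more. We call the generators \emph{fully coupled} if they have the form $\psi_i(t,Y_t,\E[Y_t],Z^1_t,Z^2_t)$ and satisfy (H1) with $z\in\R^{2d}$; (H4) is not required. A \emph{sharing rule} is a predictable process $\theta$ with values in $[0,1]$, equal to $1$ on $[a<b]$ and to $0$ on $[a>b]$. A solution \emph{follows} $\theta$ if $dK^1=\theta\,d(K^1+K^2)$.

\begin{thm}\label{two}
Consider $(\cS)$ with fully coupled generators, $a,b\in\cS^2$ and (H3).
\begin{itemize}
\item[(i)] Every sharing rule is followed by exactly one solution, and every solution follows some sharing rule.
\item[(ii)] The solution is unique if and only if some solution satisfies
\begin{equation}\label{nocharge}
\int_0^T\ind_{[a(s)=b(s)]}\,d(K^1_s+K^2_s)=0\quad\text{a.s.}
\end{equation}
Otherwise the rules $\theta^\lambda=\ind_{[a<b]}+\lambda\ind_{[a=b]}$, $\lambda\in[0,1]$, give pairwise distinct solutions.
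\item[(iii)] If $\psi_i$ does not depend on $Z^j$ for $j\ne i$ and (H4) holds, then $\theta^0$ gives the minimal solution and $\theta^1$ the maximal one.
\end{itemize}
\end{thm}

\begin{cor}\label{sharp}
In the setting of Theorem \ref{two}, let $q=\E\int_0^T\ind_{[a(s)=b(s)]}ds$. If $q=0$ and one of $a,b$ is of It\^o type, the solution is unique. If $q>0$ and both are of It\^o type, uniqueness fails for $\psi_1\equiv-n$, $\psi_2\equiv0$ and all large $n$.
\end{cor}

\begin{remark}[Symmetry]\label{sym}
Exchange $I^+$ and $I^-$, keep the costs, and replace $\xi$ and $\psi_i$ by $-\xi$ and $-\psi_i(t,-y,-\bar y,-z)$. The assumptions are preserved. The map $(Y,Z,K)\mapsto(-Y,-Z,K)$ sends solutions to solutions, preserves the gaps and exchanges $(\mathrm M^+)$ and $(\mathrm M^-)$. It is therefore enough to treat the minimal solution.
\end{remark}

\section{Proof of Theorems \ref{exist} and \ref{char}}

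\subsection{A comparison result}

\begin{lemma}\label{key}
Assume (H1)--(H4). Let $Y'$ be a supersolution on $[r,T]$, and let $Y\in(\cH^2)^I$ with $Y_T\le\xi$. Suppose that, on $[r,T]$:
\begin{itemize}
\item[(a)] $G^i(Y)\ge0$ and $dA^i(Y)\le0$ for $i\in I^-$;
\item[(b)] $dA^i(Y)\le dK^i$ for $i\in I^+$, where $K^i\in\A^2$ and $(Y,K)$ satisfies $(\mathrm M^+)$.
\end{itemize}
Then $Y\le Y'$ on $[r,T]$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{maxp} to $\Delta=Y-Y'$. For $i\in I^+$ take $\kappa^i=K^i$. For $i\in I^-$ let $\kappa^i$ be the negative variation of $A^i(Y')$, so that $d\kappa^i$ is carried by $[G^i(Y')\le0]$. In both cases $dA^i(Y)-dA^i(Y')\le d\kappa^i$.

For all $j$ we have $Y^j\le Y'^j+M$ and $\E[Y^j]\le\E[Y'^j]+\E[M]$. On $[\Delta^i=M]$ the first inequality is an equality for $j=i$. On this set (H4) and (H1) give
\[
\psi_i(t,Y,\E[Y],Z^i)-\psi_i(t,Y',\E[Y'],Z'^i)\le C(M+\E[M]+|Z^i-Z'^i|).
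\]
This proves \eqref{mp1}.

The measure $\ind_{\Gamma_U}\bigwedge_{i\in U}d\kappa^i$ is carried by $\Gamma'_U=\Gamma_U\cap\bigcap_{i\in U^-}[G^i(Y')\le0]$. Consider a point of $\Gamma'_U$. If $i\in U^+$ and $j\in N_i\setminus U$, then
\[
G^{ij}(Y)=G^{ij}(Y')+\Delta^i-\Delta^j>0.
\]
If $i\in U^-$, choose $j\in N_i$ with $G^{ij}(Y')\le0$. Then
\[
0\le G^{ij}(Y)=G^{ij}(Y')+\Delta^j-\Delta^i\le0,
\]
so $j\in U$ and $G^{ij}(Y)=0$. If $U^+=\emptyset$, Remark \ref{loop} shows that $\Gamma'_U$ is empty. If $U^+\ne\emptyset$, we have shown that $\Gamma'_U\subset D^+_U(Y)$, and \eqref{mp2} follows from $(\mathrm M^+)$.
\end{proof}

\subsection{Existence: proof of Theorem \ref{exist}}

\noindent\underline{\textit{Step 1}}: The approximating sequence.\medskip

Let $c^*=\max_{i,j}\sup_t|c_{ij}(t)|$ and $\varphi_t=\max_i|\psi_i(t,0,0,0)|$. Mean-field BSDEs with Lipschitz generators and square integrable data have a unique solution in $\cS^2\times\M^{d,2}$, see \cite{BLP}. Let $(R,Q)$ solve
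\[
R_t=\|\xi\|+c^*+\int_t^T\big(\varphi_s+2C|R_s|+2C\,\E|R_s|+C|Q_s|\big)ds-\int_t^TQ_sdB_s.
\]
Then $R_t\ge\E_t[c^*]\ge|c_{ij}(t)|$. Put
\[
\bar\varphi_t=\varphi_t+2CR_t+2C\,\E[R_t],\qquad g(t,z)=\bar\varphi_t+C|z|,
\]
so that $dR=-g(t,Q)dt+QdB$. Let $\cB$ be the set of $X\in(\cS^2)^I$ such that
\[
-R\le X^i\le2R\quad(i\in I^+),\qquad-2R\le X^i\le R\quad(i\in I^-).
\]

For $X\in\cB$, let $f^X_i(t,y,z)$ be $\psi_i(t,x,\E[X_t],z)$, where $x$ is $X_t$ with its $i$-th coordinate replaced by $y$. This is a standard generator. It is nondecreasing in $X$ by (H4), and
\begin{equation}\label{fg}
|f^X_i(t,y,z)|\le g(t,z)\quad\text{whenever }|y|\le2R_t.
\end{equation}
Define $\Phi^i(X)$ as the first component of the solution of the RBSDE with generator $f^X_i$ and
\begin{itemize}
\item lower barrier $S^i(X)=\max_{j\in N_i}(X^j-c_{ij})$ and terminal value $\xi^i\vee S^i_T(X)$, if $i\in I^+$;
\item upper barrier $S^i(X)=\min_{j\in N_i}(X^j+c_{ij})$ and terminal value $\xi^i\wedge S^i_T(X)$, if $i\in I^-$.
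\end{itemize}
By Theorem \ref{EK}, $\Phi$ is nondecreasing and is continuous for the $\cS^2$ norm.

We check that $\Phi(\cB)\subset\cB$. Let $i\in I^+$. Since switching costs are nonnegative and $|c_{ij}|\le R$, we have $S^i(X)\le2R$. Hence $\Phi^i(X)$ is not reflected on $[\Phi^i(X)>2R]$. Write $2R$ and $-R$ as in Lemma \ref{comp} with $f=f^X_i$. By \eqref{fg}, the term $dA$ is nonnegative for $2R$ and nonpositive for $-R$. That lemma gives $-R\le\Phi^i(X)\le2R$. The case $i\in I^-$ is symmetric.

Let $Y^0$ be the least element of $\cB$ and put $Y^{n+1}=\Phi(Y^n)$. The sequence $Y^n=(Y^{i,n})_{i\in I}$ is nondecreasing and stays in $\cB$. With $\Lambda=2\sup_tR_t\in L^2$ we have $\|Y^n_t\|\le\Lambda$, so $Y^n_t$ converges in $L^2$ for each $t$.

\medskip\noindent\underline{\textit{Step 2}}: An estimate on short intervals.\medskip

Let $m=|I|$ and $w(h)=\max_{i,j}\sup_{|t-s|\le h}|c_{ij}(t)-c_{ij}(s)|$. Let $\gamma$ be the minimum of $1$ and of the total costs of all non-mixed loops at all times. By (H2) and continuity, $\gamma>0$ a.s. Put $k^*=m(1+8\Lambda/\gamma)$ and
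\[
e_{h,n}=\begin{cases}\min\{3\Lambda,\,k^*w(h)\}&\text{if }mw(h)\le\gamma/2\text{ and }n>k^*,\\3\Lambda&\text{otherwise.}\end{cases}
\]
By dominated convergence, $e_{h,n}\to0$ in $L^2$ as $(h,n)\to(0,\infty)$. The random variable
\[
W=\sup_t\Big(\E_t\Big[4\Lambda^2+\int_0^T\bar\varphi_s^2ds\Big]\Big)^{1/2}
\]
is a.s.\ finite. We claim that there is $C_1=C_1(C,T)$ such that, for all deterministic $u<v\le T$ with $v-u\le h$, and all $i$ and $n$,
\begin{equation}\label{short}
\big|Y^{i,n}_t-\E_t[Y^{i,n}_v]\big|\le\E_t[e_{h,n}]+C_1\sqrt h\,W,\qquad t\in[u,v].
\end{equation}
The proof uses only that $Y^0\in\cB$ and $Y^{n+1}=\Phi(Y^n)$. By Remark \ref{sym} it suffices to bound $Y^{i,n}_t-\E_t[Y^{i,n}_v]$ from above.

For $\eta\in L^2(\F_v)$, let $(\cE_t(\eta),z_t)_{t\le v}$ solve the BSDE with generator $g$ and terminal value $\eta$ at time $v$. The map $\cE_t$ is nondecreasing. Since $g$ does not depend on $y$, we have $\cE_t(\eta+\eta')=\cE_t(\eta)+\eta'$ for $\eta'\in L^2(\F_t)$. The usual a priori estimate bounds $\E_t\int_t^v|z|^2ds$ by a constant times $\E_t[\eta^2+\int_t^v\bar\varphi^2ds]$. By the Cauchy--Schwarz inequality,
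\begin{equation}\label{gexp}
0\le\cE_t(\eta)-\E_t[\eta]=\E_t\int_t^vg(s,z_s)ds\le C_1\sqrt h\,W\qquad\text{if }|\eta|\le2\Lambda,\ t\in[u,v].
\end{equation}

Let $\underline c_{ij}=\min_{[u,v]}c_{ij}$. Define $\F_v$-measurable variables by $\eta^{i,0}=2\sup_{t\le v}R_t$ and
\[
\eta^{i,n+1}=Y^{i,n+1}_v\quad(i\in I^-),\qquad\eta^{i,n+1}=Y^{i,n+1}_v\vee\max_{j\in N_i}(\eta^{j,n}-\underline c_{ij})\quad(i\in I^+).
\]
We have $\eta^{i,n}\ge Y^{i,n}_v\ge-\Lambda$. By induction, $\eta^{i,n}\le\Lambda$ for $i\in I^-$ and $\eta^{i,n}\le2\Lambda$ for $i\in I^+$. We show by induction that
\begin{equation}\label{barrier}
Y^{i,n}_t\le\cE_t(\eta^{i,n}),\qquad t\in[u,v].
\end{equation}
For $n=0$, $\cE_t(\eta^{i,0})\ge\E_t[\eta^{i,0}]\ge2R_t$. Assume \eqref{barrier} at rank $n$. For $i\in I^+$, $j\in N_i$ and $t\in[u,v]$,
\[
\cE_t(\eta^{i,n+1})\ge\cE_t(\eta^{j,n}-c_{ij}(t))=\cE_t(\eta^{j,n})-c_{ij}(t)\ge Y^{j,n}_t-c_{ij}(t).
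\]
So $Y^{i,n+1}$ is not reflected where it exceeds $\cE(\eta^{i,n+1})$. For $i\in I^-$ the reflection acts downwards. In both cases \eqref{fg} and Lemma \ref{comp}, with $f=g$, give \eqref{barrier} at rank $n+1$.

In view of \eqref{gexp} and \eqref{barrier}, it remains to prove the pathwise bound
\begin{equation}\label{path}
\eta^{i,n}-Y^{i,n}_v\le e_{h,n}.
\end{equation}
The left side is at most $3\Lambda$, so we may assume that $mw(h)\le\gamma/2$ and $n>k^*$. Unfolding the recursion gives $k\le n$ and a path $i=i_0,\dots,i_k$, with $i_l\in N_{i_{l-1}}$ and $i_0,\dots,i_{k-1}\in I^+$, such that
\begin{equation}\label{unfold}
\eta^{i,n}=\eta^{i_k,n-k}-\sum_{l=1}^k\underline c_{i_{l-1}i_l},
\end{equation}
and such that either $k=n$ or $\eta^{i_k,n-k}=Y^{i_k,n-k}_v$. The case $k=0$ is trivial, so let $k\ge1$.

The sum in \eqref{unfold} is at most $3\Lambda$, and its last term is at least $-\Lambda$. The first $k-1$ moves stay in $I^+$ and contribute nonnegative terms. Any $m$ consecutive ones contain a loop, and so contribute at least $\gamma-mw(h)\ge\gamma/2$. Thus $\lfloor(k-1)/m\rfloor\gamma/2\le4\Lambda$, which gives $k\le k^*<n$. Therefore $\eta^{i_k,n-k}=Y^{i_k,n-k}_v$. On the other hand, the barrier constraints of the scheme give
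\[
Y^{i,n}_v\ge Y^{i_k,n-k}_v-\sum_{l=1}^kc_{i_{l-1}i_l}(v).
\]
Subtracting this from \eqref{unfold} yields $\eta^{i,n}-Y^{i,n}_v\le k^*w(h)$. This proves \eqref{path}, and hence \eqref{short}.

\medskip\noindent\underline{\textit{Step 3}}: Convergence to a solution.\medskip

Take $h=T/p$ with $p$ an integer, and apply \eqref{short} on each interval $[(l-1)h,lh]$. We obtain
\[
\sup_t\|Y^n_t-Y^{n'}_t\|\le\max_{l\le p}\sup_t\E_t\|Y^n_{lh}-Y^{n'}_{lh}\|+\sup_t\E_t[e_{h,n}+e_{h,n'}]+2C_1\sqrt h\,W.
\]
Let $n,n'\to\infty$ and then $p\to\infty$, using Doob's inequality for the first two terms. It follows that the left side tends to $0$ in probability as $n,n'\to\infty$. It is bounded by $2\Lambda$, so $Y^n$ converges in $(\cS^2)^I$ to some $\underline Y\in\cB$. By continuity, $\Phi(\underline Y)=\underline Y$.

Thus $\underline Y$ solves $(\Sigma)$ provided that $x:=\underline Y_T-\xi$ vanishes. By the definition of $\Phi$, $\eps_ix^i\ge0$ for all $i$. Suppose that $\max_ix^i>0$ at some $\omega$, and let $U\subset I^+$ be the set of maximizers. For $i\in U$ we have $\underline Y^i_T=S^i_T(\underline Y)$, so $G^{ij}_T(\underline Y)=0$ for some $j\in N_i$. By (H3), $x^j\ge x^i$, that is, $j\in U$. This contradicts Remark \ref{loop}. Hence $x\le0$, and $x\ge0$ by the symmetric argument.

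\medskip\noindent\underline{\textit{Step 4}}: Minimality.\medskip

Let $Y'$ be a supersolution on $[r,T]$. We have $Y^0_T\le\xi$, and $dA^i(Y^0)\le0$ for all $i$ by \eqref{fg}. For $i\in I^-$, the gap $G^{ij}(Y^0)$ equals $c_{ij}$ if $j\in I^-$ and $R+c_{ij}$ if $j\in I^+$, so it is nonnegative. Lemma \ref{key} with $K^i=0$ gives $Y^0\le Y'$ on $[r,T]$.

Assume that $Y^n\le Y'$ on $[r,T]$. Then $S^i(Y^n)\le S^i(Y')$ there, and $Y^{n+1}_T\le Y'_T$. Write $Y^{i,n+1}$ and $Y'^i$ as in Lemma \ref{comp} with $f=f^{Y^n}_i$. By (H4), $dA'\ge dA^i(Y')$. Consider the set $[Y^{i,n+1}>Y'^i]$.
\begin{itemize}
\item If $i\in I^+$, then on this set $Y^{i,n+1}>Y'^i\ge S^i(Y')\ge S^i(Y^n)$, so $dA=0\le dA'$.
\item If $i\in I^-$, then on this set $Y'^i<Y^{i,n+1}\le S^i(Y^n)\le S^i(Y')$. Thus $G^i(Y')>0$, so $dA\le0\le dA'$.
\end{itemize}
Lemma \ref{comp} gives $Y^{n+1}\le Y'$ on $[r,T]$. In the limit $\underline Y\le Y'$ on $[r,T]$. In particular $\underline Y$ is the minimal solution. \qed

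\subsection{Characterization of the extremal solutions and uniqueness}

\begin{proof}[Proof of Theorem \ref{char}(i)]
If a solution $Y$ satisfies $(\mathrm M^+)$, Lemma \ref{key} gives $Y\le\underline Y$, so $Y=\underline Y$.

Conversely, let $Y=\underline Y$ and fix $U$ with $U^+\ne\emptyset$. Write $D=D^+_U(Y)$, and define $\mu,\nu\in\A^2$ by
\[
d\mu=\ind_D\bigwedge_{i\in U^+}dK^i,\qquad d\nu=\ind_{D^c}\sum_{i\in U^-}dK^i.
\]
We must show that $\mu=0$. Let $H$ be the minimum of $1$ and of the gaps $G^{ij}(Y)$ with $i\in U^+$ and $j\in N_i\setminus U$. This process is continuous and nonnegative, and it is positive on $D$. Fix $r\in[0,T)$ and $\alpha>0$, and put
\[
\sigma=\inf\{t\ge r:\ H_t\le\alpha\ \text{ or }\ \mu_t-\mu_r\ge\alpha\}\wedge T,\qquad\mu^\sigma_t=\mu_{t\wedge\sigma}.
\]

\noindent\underline{\textit{Step 1}}: A direction of descent.\medskip

There is a triple $(\delta,\zeta,J)\in\cS^2\times\M^{d,2}\times\A^2$ on $[r,T]$ such that, with $\Theta=\mu^\sigma-\nu+J$,
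\begin{equation}\label{delta}
d\delta=C(\delta+|\zeta|)dt-d\Theta+\zeta dB,\qquad\delta_T=0,\qquad\delta\ge0,\qquad\int_r^T\delta\,dJ=0.
\end{equation}
Indeed, with $P=\mu^\sigma-\nu$, this says that $(\delta+P,\zeta,J)$ solves the RBSDE with generator $-C(y-P_t+|z|)$, terminal value $P_T$ and barrier $P$. By \eqref{snell},
\begin{equation}\label{dH}
0\le\delta_t\le\E_t[\mu^\sigma_T-\mu^\sigma_t]\le\alpha\ind_{[t<\sigma]}\le H_t,\qquad t\in[r,T].
\end{equation}
On $[\delta=0]$, Lemma \ref{tanaka} gives $\zeta=0$ and $d\Theta\le0$. On $[\delta>0]$ we have $dJ=0$. Hence
\begin{equation}\label{Theta}
d\Theta\le d\mu-\ind_{[\delta>0]}d\nu.
\end{equation}

\noindent\underline{\textit{Step 2}}: The process $Y'^i=Y^i-\delta\ind_{[i\in U]}$ is a supersolution on $[r,T]$.\medskip

Clearly $Y'_T=\xi$. We have $Y'\le Y$ and $\E[Y']\le\E[Y]$. By (H4), passing from $Y$ to $Y'$ does not increase the generator of index $i\notin U$. By (H4) and (H1), it increases the generator of index $i\in U$ by at most $C(\delta+|\zeta|)$. With \eqref{delta}, this gives
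\begin{equation}\label{Aprime}
dA^i(Y')\ge\eps_idK^i-\ind_{[i\in U]}d\Theta.
\end{equation}
There are four cases.
\begin{itemize}
\item $i\in I^+\setminus U$. Then $G^i(Y')\ge G^i(Y)\ge0$ and $dA^i(Y')\ge0$.
\item $i\in I^-\setminus U$. Then $G^i(Y')\le G^i(Y)$. On $[G^i(Y')>0]$ we thus have $dK^i=0$ and $dA^i(Y')\ge0$.
\item $i\in U^+$. Then $G^{ij}(Y')=G^{ij}(Y)-\delta\ind_{[j\notin U]}\ge0$ by \eqref{dH}. By \eqref{Theta} and \eqref{Aprime}, $dA^i(Y')\ge dK^i-d\mu\ge0$.
\item $i\in U^-$. Then $G^{ij}(Y')=G^{ij}(Y)$ for $j\in N_i\cap U$, so the set $O=[G^i(Y')>0]$ is disjoint from $D$. On $O$ we therefore have $d\mu=0$ and $d\nu\ge dK^i$. By \eqref{Theta} and \eqref{Aprime}, $dA^i(Y')\ge-\ind_{[\delta=0]}dK^i$ on $O$. But on $O\cap[\delta=0]$ we have $G^i(Y)=G^i(Y')>0$, so $dK^i=0$ there.
\end{itemize}

\noindent\underline{\textit{Step 3}}: Conclusion.\medskip

By Theorem \ref{exist}, $Y\le Y'$ on $[r,T]$, that is, $\delta=0$. Then \eqref{delta} gives $\zeta=0$ and $d\Theta=0$, so $d\mu^\sigma\le d\nu$ on $[r,T]$. These two measures are carried by the disjoint sets $D$ and $D^c$. Hence $\mu_\sigma=\mu_r$ a.s.

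Almost surely this holds for all rational $r$ and $\alpha$. By continuity of $H$ and $\mu$, the corresponding intervals $[r,\sigma]$ cover $\{t\in(0,T):H_t>0\}$. This set carries $d\mu$, so $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}(ii)]
The solution is unique if and only if $\underline Y=Y=\overline Y$, so the equivalence follows from (i).

Suppose that $\underline Y\ne\overline Y$. For a solution $Y$, let $\pi^Y$ be the sum over $U$ of the measures appearing in $(\mathrm M^-)$. The function $\rho(r)=\E[\pi^{\underline Y}([r,T])]$ is continuous and $\rho(T)=0$, while $\rho(0)>0$ by (i). For $0<r<T$, let $Y^{(r)}$ be equal to $\underline Y$ on $[r,T]$. On $[0,r]$, let it be the maximal solution with horizon $r$ and terminal value $\underline Y_r$, which satisfies (H3) at time $r$. Then $Y^{(r)}$ solves $(\Sigma)$, and (i) on $[0,r]$ gives $\E[\pi^{Y^{(r)}}([0,T])]=\rho(r)$. Distinct values of $\rho$ thus give distinct solutions.
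\end{proof}

\begin{proof}[Proof of Corollary \ref{data}]
By Theorem \ref{char} and symmetry, it is enough to show that every solution satisfies $(\mathrm M^+)$. Let $d\mu=\ind_{D^+_U(Y)}\bigwedge_{i\in U^+}dK^i$. Each $dK^i$ is carried by $[G^i(Y)=0]$. So at $d\mu$-almost every time, each $i\in U$ has some $j\in N_i\cap U$ with $G^{ij}(Y)=0$. By Remark \ref{loop}, $d\mu$ is carried by the union, over mixed loops $\ell$ in $U$, of the sets $O_\ell\subset[\beta_\ell=0]$ on which all the gaps along $\ell$ vanish.

In case (a), $d\mu$ does not charge $O_\ell$ because it has no atoms. In case (b), let $c_{ij}$ be an exit cost of It\^o type along $\ell$. Then $G^{ij}(Y)=\eps_iY^i+\eps_jY^j+c_{ij}$ is a nonnegative semimartingale. Its finite variation part is $-K^i-K^j$ plus an absolutely continuous process. By Lemma \ref{tanaka}, the restriction of $dK^i+dK^j$ to $[G^{ij}(Y)=0]$ is absolutely continuous, so it does not charge $O_\ell$. One of $i,j$ lies in $U^+$, hence $d\mu\le dK^i+dK^j$. Thus $\mu=0$.
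\end{proof}

\section{Study of the system with two yields}

\subsection{Description of all the solutions}

Passing to the difference $Y^1-Y^2$ is an idea from the proof of \cite[Theorem 3.1]{DHM}. To handle general generators, and rules $\theta$ which are only measurable, we need to control the reflecting process in total variation. The next lemma is a probabilistic version of the $L^1$ contraction property of obstacle problems, see \cite{Ro}. Its proof combines the known monotonicity of $dK$ with respect to the generator, see e.g.\ \cite{PX}, with Garsia's inequality. We give the details.

\begin{lemma}\label{tv}
Let $(X,Z,K)$ and $(X',Z',K')$ solve RBSDEs on $[u,v]$ with the same terminal value, the same lower barrier, and generators $f,f'\in\M^{1,2}$ independent of $(y,z)$. Then
\[
\Big\|\int_u^v|d(K-K')|\Big\|_{L^2}\le2\,\Big\|\int_u^v|f_s-f'_s|ds\Big\|_{L^2}.
\]
\end{lemma}
\begin{proof}
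Let $(X'',Z'',K'')$ be the solution with generator $f''=f\vee f'$, so that $X''\ge X$. On $[X''>X]$ we have $dK''=0$. On $[X''=X]$, Lemma \ref{tanaka} gives $dK-dK''\ge(f''-f)dt\ge0$. Thus $K-K''$ is nondecreasing. Moreover, $X''_t\ge X_t$ means that
\[
\E_t\int_t^vd(K-K'')\le\E_t\int_t^v(f''-f)ds.
\]
The same holds for $K'$. Put $A=(K-K'')+(K'-K'')$, with $A_u=0$, and $\chi=\int_u^v|f-f'|ds$. Then $|d(K-K')|\le dA$ and $\E_t[A_v-A_t]\le\E_t[\chi]$. By optional projection,
\[
\E[A_v^2]=2\,\E\int_u^v\E_t[A_v-A_t]\,dA_t\le2\,\E[\chi A_v].
\]
The Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Put $L=-(a\wedge b)$.

\medskip\noindent\underline{\textit{Step 1}}: Every solution follows a rule.\medskip

Given a solution, let $X=Y^1-Y^2$ and $K=K^1+K^2$. The two constraints say that $X\ge L$. The measure $dK^1$ is carried by $[X=-a]=[X=L]\cap[a\le b]$, and $dK^2$ by $[X=-b]=[X=L]\cap[b\le a]$. Hence $(X,Z^1-Z^2,K)$ solves RBSDE$(f_1-f_2,\xi^1-\xi^2,L)$, where $f_i$ is $\psi_i$ evaluated along the solution. Take a predictable density of $dK^1$ with respect to $dK$, with values in $[0,1]$. Set it equal to $1$ on $[a<b]$ and to $0$ on $[a>b]$. This changes it only on a $dK$-null set, and gives a rule followed by the solution.

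\medskip\noindent\underline{\textit{Step 2}}: Every rule is followed by exactly one solution.\medskip

Fix $\theta$. We first work on an interval $[u,v]$ of length at most $h$, with a terminal value $\eta\in L^2(\F_v;\R^2)$ such that $\eta^1-\eta^2\ge L_v$. Equip $(\M^{1,2})^2$ with the norm $N(f)=\sum_i(\E\int_u^vf_i^2ds)^{1/2}$. Given $f=(f_1,f_2)$, let $(X,Z,K)$ solve RBSDE$(f_1-f_2,\eta^1-\eta^2,L)$ on $[u,v]$. Put
\[
dK^1=\theta\,dK,\qquad dK^2=(1-\theta)dK,\qquad Y^i_t=\E_t\Big[\eta^i+\int_t^vf_i\,ds+\eps_i(K^i_v-K^i_t)\Big],
\]
and let $Z^i$ be given by martingale representation. Then $Y^1-Y^2=X\ge L$. Since $\theta$ is a sharing rule, $dK^1$ is carried by $[X=-a]$ and $dK^2$ by $[X=-b]$. So we have a solution of $(\cS)$ with generators $f_1,f_2$ which follows $\theta$. By Step 1 it is the only one. Define
\[
\Psi_i(f)=\psi_i(\cdot,Y,\E[Y],Z^1,Z^2).
\]
The solutions on $[u,v]$ which follow $\theta$ correspond exactly to the fixed points of $\Psi$.

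Take two inputs and denote differences by a hat. Since $0\le\theta\le1$, we have $|d\hat K^i|\le|d\hat K|$. By Lemma \ref{tv}, the variable $\chi_i=\int_u^v|\hat f_i|ds+\int_u^v|d\hat K^i|$ satisfies $\|\chi_i\|_{L^2}\le3\sqrt h\,N(\hat f)$. Now $|\hat Y^i_t|\le\E_t[\chi_i]$. Also $\int_u^v\hat Z^idB=\Xi_i-\E_u[\Xi_i]$, where $\Xi_i=\int_u^v(\hat f_i\,ds+\eps_id\hat K^i)$ satisfies $|\Xi_i|\le\chi_i$. Therefore
\[
\sup_t\|\hat Y^i_t\|_{L^2}\le3\sqrt h\,N(\hat f),\qquad\Big(\E\int_u^v|\hat Z^i|^2ds\Big)^{1/2}\le3\sqrt h\,N(\hat f).
\]
It follows that $\Psi$ is Lipschitz with constant $12C(1+2\sqrt h)\sqrt h$. This is less than $1$ for some $h$ which depends only on $C$. The solution obtained satisfies $Y^1_u-Y^2_u\ge L_u$. Proceeding backwards over finitely many intervals, we get existence and uniqueness on $[0,T]$. This proves (i).

\medskip\noindent\underline{\textit{Step 3}}: Proof of (ii) and (iii).\medskip

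A solution which satisfies \eqref{nocharge} follows every rule, so by (i) it is the only solution. Conversely, a solution which follows both $\theta^\lambda$ and $\theta^{\lambda'}$ satisfies $(\lambda-\lambda')\ind_{[a=b]}dK=0$. So if no solution satisfies \eqref{nocharge}, the rules $\theta^\lambda$ give distinct solutions. This proves (ii).

In the setting of (iii), Theorem \ref{char} applies. For $U=\{1\}$, the condition $(\mathrm M^+)$ is already part of $(\cS)$. For $U=\{1,2\}$, it says that $dK^1$ does not charge $[X=-b]$. As $dK^1$ is carried by $[X=-a]$, this means that $\ind_{[a=b]}dK^1=0$, that is, the solution follows $\theta^0$. In the same way $(\mathrm M^-)$ corresponds to $\theta^1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
We keep the notation $X$, $K$ of Step 1. Suppose that $q=0$ and that $b$, say, is of It\^o type. Lemma \ref{tanaka}, applied to $X+b$, shows that $\ind_{[X=-b]}dK$ is absolutely continuous. The measure $\ind_{[a=b]}dK$ is carried by $[X=-b]\cap[a=b]$, so \eqref{nocharge} holds.

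Suppose now that $a$ and $b$ are of It\^o type, with drifts $\alpha^a$ and $\alpha^b$, and that $\psi_1\equiv-n$, $\psi_2\equiv0$. Then $dX=n\,dt-dK+(Z^1-Z^2)dB$, so
\[
\E[K_T]\ge nT+L_0-\E[\xi^1-\xi^2].
\]
Lemma \ref{tanaka}, applied to $X+a$ and $X+b$, gives $dK\le(n+|\alpha^a|+|\alpha^b|)dt$. If \eqref{nocharge} holds, then
\[
\E[K_T]\le n(T-q)+\E\int_0^T(|\alpha^a|+|\alpha^b|)dt.
\]
When $q>0$, these two bounds are incompatible for large $n$.
\end{proof}

\subsection{The role of the assumptions: two counter-examples}

\paragraph{First example.} Let $T=1$, let $\mathcal C$ be the Cantor set and let $F$ be the Cantor function. Take
\[
\psi_1=\psi_2=0,\qquad\xi=(0,1),\qquad a(t)=F(t),\qquad b(t)=F(t)+\mathrm{dist}(t,\mathcal C).
\]
For $\lambda\in[0,1]$, put $Z^1=Z^2=0$ and
\[
Y^1=\lambda(1-F),\qquad Y^2=1-(1-\lambda)(1-F),\qquad K^1=\lambda F,\qquad K^2=(1-\lambda)F.
\]
Then $Y^1-Y^2+a=0$, and $Y^1-Y^2+b=\mathrm{dist}(\cdot,\mathcal C)$ vanishes on the support of $dF$. So this is the solution which follows $\theta^\lambda$.

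Uniqueness thus fails although $[a=b]=\mathcal C$ is Lebesgue negligible. For continuous costs, the Lebesgue measure cannot replace $d(K^1+K^2)$ in \eqref{nocharge}. Moreover, the minimal solution has $K^2=F$, which is singular. It therefore cannot be obtained from $L^2$ bounds on the density of $K^2$, which is the method of \cite{DHM}.

\paragraph{Second example.} Without (H4), extremal solutions need not exist. Let $T=2$, $a=b=0$, $\xi=0$, $\psi_2=0$ and, for $y=(y_1,y_2)$,
\[
\psi_1(t,y)=-2y_2\ind_{[t<1]}-\ind_{[t\ge1]}.
\]
Fix a rule $\theta$. On $[1,2]$ the difference $Y^1-Y^2$ solves RBSDE$(-1,0,0)$, so it vanishes and $d(K^1+K^2)=dt$. Hence
\[
Y^1_1=Y^2_1=\eta:=-\E_1\int_1^2(1-\theta_s)ds\in[-1,0].
\]
On $[0,1]$, the processes $Y^2_t=\E_t[\eta]$ and $Y^1_t=(2t-1)\E_t[\eta]$ solve the two equations without reflection, and $Y^1\ge Y^2$. By Theorem \ref{two}(i), this is the solution which follows $\theta$. Every solution therefore satisfies $Y^1_0+Y^2_0=0$, and the rule $\theta\equiv\lambda$ gives $Y_0=(1-\lambda,\lambda-1)$. There is neither a minimal nor a maximal solution.

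\begin{thebibliography}{99}
\bibitem{AGG} A. Adj\'e, S. Gaubert and E. Goubault, Computing the smallest fixed point of order-preserving nonexpansive mappings arising in positive stochastic games and static analysis of programs, arXiv:0806.1160.
\bibitem{BEKP} P. Baldan, R. Eggert, B. K\"onig and T. Padoan, Fixpoint theory -- upside down, arXiv:2101.08184.
\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119 (2009), 3133--3154.
\bibitem{DHM} B. Djehiche, S. Hamad\`ene and M.-A. Morlais, Optimal stopping of expected profit and cost yields in an investment under uncertainty, \emph{Stochastics} 83 (2011); arXiv:1001.3289, whose numbering we use.
\bibitem{DHM2} B. Djehiche, S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.
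\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.
\bibitem{DH1} B. Djehiche and A. Hamdi, A full balance sheet two-modes optimal switching problem, \emph{Stochastics} 87 (2015); arXiv:1411.5852.
\bibitem{DH2} B. Djehiche and A. Hamdi, A two-mode mean-field optimal switching problem for the full balance sheet, \emph{Int. J. Stoch. Anal.} (2014).
\bibitem{EFO} M. Eddahbi, I. Fakhouri and Y. Ouknine, A balance sheet optimal multi-modes switching problem, \emph{Afrika Matematika} 31 (2020).
\bibitem{EK} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.
\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010), 403--426.
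\bibitem{PX} S. Peng and M. Xu, The smallest $g$-supermartingale and reflected BSDE with single and double $L^2$ obstacles, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 605--630.
\bibitem{Ro} J.-F. Rodrigues, \emph{Obstacle Problems in Mathematical Physics}, North-Holland, 1987.
\end{thebibliography}
\end{document}
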